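\documentclass[reqno,11pt,letterpaper]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\T}{\mathbb T}
\newcommand{\Z}{\mathbb Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\jko}{\mathrm{JKO}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Rigidity of the JKO-Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Halmos and Hanin describe the JKO scheme for an energy $J$, to second order in the step size $\eta$, by the \emph{JKO-flow}: the Wasserstein gradient flow of $J-\frac{\eta}{4}|\partial J|^2$. Their theorem fixes the initial density and lets $\eta$ vary, and they ask for which $\eta$ this flow is well posed. We study this question for the free energy of Langevin dynamics. Take a flat torus of any dimension, any trigonometric polynomial as potential, and any initial density other than the Gibbs measure. We show that the step sizes for which the JKO-flow has a positive Lipschitz solution, for however short a time, form a set of Hausdorff dimension zero. No regularity of the data helps. On $\R^d$ with a quadratic potential the same holds for analytic solutions, unless the initial density is Gaussian. We also prove a matching positive result on the torus: after the initial density is moved by $O(\eta^N)$, with $N$ arbitrary, an exact JKO-flow exists and follows the JKO scheme to order $\eta^2$.
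\end{abstract}

\maketitle

\section{Introduction}

Let $M$ be the torus $\T^d=(\R/2\pi\Z)^d$ or the space $\R^d$. The free energy of a potential $E$ and its Gibbs measure are
\[
J(\rho)=\int_M E\rho\,dx+\int_M\rho\log\rho\,dx,\qquad \pi\propto e^{-E}.
\]
We set the temperature to $1$, which amounts to a rescaling. The Wasserstein gradient flow of $J$ is the Fokker--Planck equation $\partial_t\rho=L\rho$, where $L\rho=\Delta\rho+\dv(\rho\nabla E)$. It is approximated to first order by the scheme of Jordan, Kinderlehrer and Otto \cite{JKO,AGS},
\[
\rho^{\jko}_{k+1}=\argmin_\rho\Big\{J(\rho)+\frac1{2\eta}W_2^2(\rho^{\jko}_k,\rho)\Big\},\qquad \rho_0^{\jko}=\rho_0 .
\]
Extending the backward error analysis of gradient descent \cite{BD}, Halmos and Hanin \cite{HH} identified the implicit bias of this scheme. They introduced the modified energy
\[
J^\eta(\rho)=J(\rho)-\frac\eta4\int_M|\nabla(\log\rho+E)|^2\rho\,dx
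\]
and named its Wasserstein gradient flow $\rho^\eta_t$ the \emph{JKO-flow}. Read at the times $k\eta$, their Theorem~2 asserts that for fixed $\rho_0$ and $T$ the JKO-flow started at $\rho_0$ satisfies
\begin{equation}\label{eq:HH}
\max_{k\eta\le T}W_2\big(\rho^\eta_{k\eta},\rho^{\jko}_k\big)\le C\eta^2 .
\end{equation}
They confirm the second-order accuracy by explicit computation for Gaussians. Their hypotheses concern $J$ rather than $J^\eta$, and they leave open for which energies and step sizes the JKO-flow is well posed \cite[\S1.2]{HH}.

Put $V=\frac14|\nabla E|^2-\frac12\Delta E$. Up to a constant, the first variation of $J^\eta$ is $\log\rho+E+\eta(\Delta\sqrt\rho/\sqrt\rho-V)$. So the JKO-flow is
\begin{equation}\label{eq:flow}
\partial_t\rho=L\rho+\eta B(\rho),\qquad
B(\rho)=\frac12\Delta^2\rho-\frac12\nabla^2:\frac{\nabla\rho\otimes\nabla\rho}{\rho}-\dv(\rho\nabla V),
\end{equation}
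where $\nabla^2:A=\sum_{i,j}\partial_i\partial_jA_{ij}$. The term $B$ is quantum drift-diffusion \cite{BLS,GST} with time reversed. Hence \eqref{eq:flow} is backward parabolic, and it is no surprise that it cannot be solved from non-analytic data.

That observation does not determine the scope of \eqref{eq:HH}. Linear backward parabolic equations can be solved from a dense set of data: the equation $\partial_t\rho=\Delta\rho+\frac\eta2\Delta^2\rho$ has a solution for every $\eta$ from every trigonometric polynomial. One might therefore expect \eqref{eq:HH} to apply to all sufficiently regular $\rho_0$. We show that, on the torus and for trigonometric polynomial potentials, it applies only to $\rho_0=\pi$.

\subsection{Main Result: Rigidity of the JKO-Flow}

\begin{definition}[Admissible Step Sizes]\label{def:adm}
A \emph{solution} on $\T^d$ is a positive continuous function on $[0,T]\times\T^d$, for some $T>0$, that is Lipschitz in $x$ uniformly in $t$ and satisfies \eqref{eq:flow} in distributions. We write $\Sigma(\rho_0)$ for the set of $\eta>0$ for which there is a solution with initial density $\rho_0$.
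\end{definition}

This class contains the positive classical solutions used in \cite{HH}. The lifespan and all bounds may depend on $\eta$ in any way. Recall that a set is \emph{polar} if it has logarithmic capacity zero. Polar sets have Hausdorff dimension zero.

\begin{theorem}[Rigidity of the JKO-Flow]\label{thm:main}
Let $d\ge1$ and let $E$ be a real trigonometric polynomial on $\T^d$, possibly zero. For every probability density $\rho_0\ne\pi$, the set $\Sigma(\rho_0)$ is polar.
\end{theorem}

Thus, away from equilibrium, the curve $\rho^\eta_t$ in \eqref{eq:HH} fails to exist for almost every $\eta$. The obstruction is nevertheless smaller than any power of $\eta$, and the correction found in \cite{HH} is the right one in the following sense.

\begin{theorem}[The JKO-Flow Shadows the JKO Scheme]\label{thm:shadow}
Let $E$ be any smooth potential on $\T^d$ and $\rho_0$ any smooth positive probability density. Fix $T>0$ and integers $m,N\ge0$. There is a constant $C$ such that, for all small $\eta$, equation \eqref{eq:flow} has a solution $\rho^\eta_t$ of unit mass on $[0,T]$ with
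\[
\norm{\rho^\eta_0-\rho_0}_{C^m}\le C\eta^N,\qquad
\max_{k\eta\le T}W_2\big(\rho^\eta_{k\eta},\rho^{\jko}_k\big)\le C\eta^2 .
\]
\end{theorem}

Each theorem marks a limit of the other. By Theorem~\ref{thm:main}, the perturbation in Theorem~\ref{thm:shadow} cannot be removed: if $\rho_0\neq\pi$, it cannot even be kept constant on an interval of small step sizes. By Theorem~\ref{thm:shadow}, the densities with $\Sigma(\rho_0)\neq\emptyset$ are dense, so ``polar'' cannot be replaced by ``empty''.

\subsection{The Gaussian Exception}

On $\R^d$ we have to restrict the behavior of solutions at infinity. Let
\[
U_\delta=\{(t,x)\in\CC\times\CC^d:\ |t|<\delta,\ |\im x|<\delta\}.
\]
Call a positive solution of \eqref{eq:flow} \emph{analytic} if near $t=0$ it is the restriction of a bounded holomorphic function on some $U_\delta$. On the torus every solution is analytic (Lemma~\ref{lem:analytic}). On $\R^d$ we define $\Sigma(\rho_0)$ using analytic solutions.

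\begin{theorem}[Rigidity in Euclidean Space]\label{thm:euclid}
Let $\rho_0$ be a probability density on $\R^d$.
\begin{itemize}
\item[(a)] Let $E$ be a polynomial of degree at most $2$. Then $\Sigma(\rho_0)=(0,\infty)$ if $\rho_0$ is Gaussian, and $\Sigma(\rho_0)$ is polar otherwise.
\item[(b)] Let $d=1$ and let $E$ be a polynomial of degree at least $3$ with $e^{-E}$ integrable. Then $\Sigma(\rho_0)$ is polar unless $\rho_0=\pi$.
\end{itemize}
\end{theorem}

\subsection{Illustrative Examples}

\begin{itemize}
\item \textbf{Entropy.} Take $E=0$ and $\rho_0\propto1+\frac12\cos x$ on the circle. The heat flow from $\rho_0$ is entire in $t$ and $x$. The JKO-flow from $\rho_0$ fails to exist for almost every $\eta$.
\item \textbf{Bures--Wasserstein Space.} By Theorem~\ref{thm:euclid}(a), the Gaussian test case of \cite[\S3.1]{HH} exhausts the data that have analytic solutions for a range of $\eta$. A mixture of two distinct Gaussians already fails.
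\item \textbf{Quartic Potential.} The experiment of \cite[\S3.2]{HH} has $E=x^2/2+x^4/4$ and a standard Gaussian as $\rho_0$. By Theorem~\ref{thm:euclid}(b), for almost every $\eta$ the equation discretized there has no analytic solution.
\end{itemize}

\subsection{Comparison with Earlier Work}\leavevmode

\textbf{(Novelty)} We know of no earlier existence or nonexistence theorem for \eqref{eq:flow} beyond the Gaussian solutions of \cite{HH}. In finite dimensions the modified flow always exists locally, and the known limitation is that its higher-order corrections need not be gradients \cite{Rosca,CS}. Truncated expansions of PDEs are known to be unstable in other settings, the Burnett equations being a classical case \cite{Bobylev}. Theorem~\ref{thm:main} is a nonlinear statement that goes beyond instability: it is false for the linearization of \eqref{eq:flow} at $\pi$.

\textbf{(Borrowed Ideas)} The prototype of our argument is Kowalevski's example, in which a complex pole makes the time series of the heat equation diverge \cite{Kow}. We use Angenent's parameter trick \cite{Ang}, Lelong's principle for series that converge on a non-polar family of lines \cite{Lelong}, and a quantitative form of Zerner's continuation across non-characteristic boundaries \cite{Zerner}. Recognizing a Gaussian as a zero-free function of order two goes back to Cram\'er \cite{Cramer}. Lemma~\ref{lem:ray} is a Liouville--Green estimate \cite{Olver} in a scale of analytic norms. Theorem~\ref{thm:shadow} uses a convex time weight familiar from backward uniqueness \cite{AN}, and the comparison principle for the JKO step (cf.\ \cite{Lee,JKT}).

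\textbf{(Limitations)} We do not prove rigidity for general smooth potentials or for weak solutions outside Definition~\ref{def:adm}. On $\R^d$, analyticity of the solution is an assumption.

\section{Strategy of Proof of Theorem~\ref{thm:main}}

Expand a solution formally as $\rho^\eta=p+\eta h+O(\eta^2)$. Then
\begin{equation}\label{eq:ph}
\partial_tp=Lp,\quad p(0)=\rho_0,\qquad\qquad \partial_th=Lh+B(p),\quad h(0)=0 .
\end{equation}
Here $p$ is the Fokker--Planck flow and $h$ is the displacement caused by the implicit bias. The equations determine $p$ and $h$ as formal power series in $t$. Suppose that $\Sigma(\rho_0)$ is not polar. We argue in four steps.

\begin{enumerate}
\item \emph{Both series converge.} Every solution is analytic at $t=0$, and its $n$-th Taylor coefficient in $t$ is a polynomial of degree at most $n$ in $\eta$. An exponential bound for these polynomials on a non-polar set spreads to all complex $\eta$, including a neighborhood of $\eta=0$. This replaces the nonlinear problem by the two linear problems \eqref{eq:ph}.
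\item \emph{The density $\rho_0$ is entire.} We continue $p$ by solving its equation in the imaginary space directions. This also bounds the growth of $\rho_0$.
\item \emph{The density $\rho_0$ has no complex zeros.} Zeros of $p$ are poles of $B(p)$. In the simplest case, $p=x$, one finds $h=-\sum_{n\ge1}\frac{(2n)!}{2\,n!}t^nx^{-2n-1}$, which diverges. A Wronskian identity for Hermite polynomials shows that no multiplicity leads to a cancellation. By the growth bound, $\log\rho_0$ is then a trigonometric polynomial. For $E=0$ it is constant, and the proof ends here.
\item \emph{The density $\rho_0$ equals $\pi$.} The functions $L^n\rho_0/\rho_0$ are now trigonometric polynomials. Asymptotics along a complex ray bound their degrees in one direction, and this lets us remove the frequencies of $E$ by induction.
\end{enumerate}

\noindent\textbf{Outline of the Remaining Sections.} Appendix~\ref{sec:back} lists the standard facts we use. Appendix~\ref{sec:rigid} carries out the four steps and proves Theorems~\ref{thm:main} and~\ref{thm:euclid}. Appendix~\ref{sec:shadow} proves Theorem~\ref{thm:shadow} and can be read independently of Appendix~\ref{sec:rigid}.

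\appendix

\section{Background}\label{sec:back}

We regard functions on $\T^d$ as periodic functions on $\R^d$. On $\CC^d$ the dot product is bilinear, and $V$ denotes the holomorphic extension. The operators $\Delta$, $L$ and $B$ keep their form in any affine coordinates that are orthonormal for this product. We write $x=(x_1,x')$, and $\nabla',\Delta'$ act in $x'$. If $d=1$ the variable $x'$ is absent. In Appendix~\ref{sec:rigid}, $u_n$ is the coefficient of $t^n$ in a series $u$.

\begin{itemize}
\item[\textbf{(F1)}] A countable union of compact polar sets is polar. If $K\subset\CC$ is compact and not polar, there is $C_K$ such that $\sup_{|z|\le1}|P|\le C_K^n\sup_K|P|$ for all polynomials $P$ of degree at most $n$. This is Bernstein's lemma; see \cite[Chapters 3 and 5]{Ransford}.
\item[\textbf{(F2)}] An entire function $w$ on $\CC^d$ satisfies the Borel--Carath\'eodory inequality $\sup_{|x|\le r}|w|\le2\sup_{|x|\le2r}\re w+3|w(0)|$. So if $\re w\le C(1+|x|)^q$, then $w$ is a polynomial of degree at most $q$. If $w$ is periodic and $\re w\le Ce^{C|x|}$, then shifting the contour in its Fourier coefficients shows that $w$ is a trigonometric polynomial.
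\item[\textbf{(F3)}] On $\T^d$, for smooth $E$ and smooth positive $\rho_0$, the JKO iterates are positive and $C^2$. The function $g=\log\rho^{\jko}_{k+1}+E$ satisfies $I+\eta\nabla^2g>0$ and
\[
\rho^{\jko}_{k+1}(x)=\rho^{\jko}_k(x+\eta\nabla g(x))\det(I+\eta\nabla^2g(x)).
\]
This is the optimality condition \cite[Chapter 8]{San} combined with the regularity of periodic optimal transport \cite{Cordero}; see also \cite{Lee}.
\end{itemize}

\section{Rigidity of the JKO-Flow}\label{sec:rigid}

Throughout this appendix, $E$ is a trigonometric polynomial on $\T^d$ or a polynomial on $\R^d$.

\subsection{Convergence of the Two Series}

\begin{lemma}[Analyticity at the Initial Time]\label{lem:analytic}
Every solution on $\T^d$ is analytic.
\end{lemma}

\begin{proof}
Write \eqref{eq:flow} as $\partial_t\rho=\frac\eta2\Delta^2\rho-\mathcal N(x,\rho)$. Here $\mathcal N(x,\rho)=\sum_{|\alpha|\le2}\partial^\alpha[N_\alpha(x,\rho,\nabla\rho)]$, and each $N_\alpha$ is holomorphic where $\rho\neq0$. For small $\tau>0$ and complex parameters $|\lambda-1|<\frac12$, $|y|<1$, consider
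\[
\partial_su+\tfrac{\lambda\eta}2\Delta^2u=\lambda\,\mathcal N(x+sy,u)+y\cdot\nabla u,\qquad u(0)=\rho_\tau,\qquad 0\le s\le\tau .
\]
The kernel $K_s$ of $e^{-s\lambda\eta\Delta^2/2}$ is the periodization of a rescaled Schwartz function. Hence $\norm{\nabla^jK_s}_{L^1}\le Cs^{-j/4}$ for $j\le3$, and $\norm{K_s*\rho_\tau-\rho_\tau}_\infty\le Cs^{1/4}$, uniformly in $\lambda$ and $\tau$. Fix a large $A$ and consider the set of complex-valued $u$ with
\[
\norm{u-\rho_\tau}_\infty\le\tfrac12\min\rho,\qquad\norm{\nabla u}_\infty\le A .
\]
On this set the Duhamel integral has size and Lipschitz constant $O(\tau^{1/4})$ in $L^\infty_sW^{1,\infty}_x$. For small $\tau$ the Duhamel map is therefore a contraction of the set. Its fixed point is holomorphic in $(\lambda,y)$, being a uniform limit of Picard iterates.

For real $y$ and real $\lambda\le1$, the function $\rho(\tau-\lambda s,x+sy)$ solves the same problem, and it lies in the set by uniform continuity. So it is the fixed point. Setting $s=\tau$ extends $\rho$ holomorphically to $\{|t|<\tau/2\}$ times the complex ball of radius $\tau$ about each real point, with a uniform bound. These extensions agree on overlaps, because they agree at real points with $t\ge0$.
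\end{proof}

\begin{prop}[Convergence]\label{prop:conv}
If $\Sigma(\rho_0)$ is not polar, then the formal series $p$ and $h$ of \eqref{eq:ph} converge to bounded holomorphic functions on some $U_\delta$.
\end{prop}

\begin{proof}
Let $\Sigma_N$ be the set of $\eta\le N$ that have a solution holomorphic and bounded by $N$ on $U_{1/N}$. These sets cover $\Sigma(\rho_0)$, so by (F1) one of them has a non-polar closure $K$. In particular $\rho_0$ is positive and real analytic.

Substituting $\rho=\sum_nc_n(x;\eta)t^n$ in \eqref{eq:flow} gives
\[
c_0=\rho_0,\qquad (n+1)c_{n+1}=Lc_n+\eta B(\rho)_n .
\]
Each term of $B(\rho)_n$ is a product of derivatives of $c_{n_1},\dots,c_{n_j}$ with $\sum n_i=n$, times a factor independent of $\eta$. By induction, $c_n(x;\cdot)$ is a polynomial of degree at most $n$ for real $x$.

For $\eta\in\Sigma_N$, the function $c_n(\cdot\,;\eta)$ is holomorphic on $|\im x|<1/N$, and Cauchy's estimate gives $|c_n|\le N^{n+1}$ there. Lagrange interpolation at $n+1$ points of $\Sigma_N$ extends the coefficients of the polynomial to this strip. The bound then holds for $\eta\in K$ by continuity. By (F1), $|c_n(x;\eta)|\le C_K^nN^{n+1}$ for all complex $|\eta|\le1$. The same bound holds for $p_n=c_n(\cdot\,;0)$ and $h_n=\partial_\eta c_n(\cdot\,;0)$.
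\end{proof}

\subsection{Continuation to Complex Space}

We use the identity $L=e^{-E/2}(\Delta-V)e^{E/2}$. The point of the next lemma is that the distance gained in $x_1$ does not depend on the radius of convergence in $t$.

\begin{lemma}[Sideways Cauchy Problem]\label{lem:side}
Let $\ell>0$, $R=10d\ell$ and $0<\kappa<\delta$. Let $V(x)$, $F(t,x)$, $u^0(t,x')$ and $u^1(t,x')$ be bounded and holomorphic on $\{|t|<\delta,\ |x_1|<\ell,\ |x'|_\infty<R\}$. Then the problem
\[
\partial_tu=\Delta u-Vu+F,\qquad u|_{x_1=0}=u^0,\qquad \partial_1u|_{x_1=0}=u^1
\]
has a holomorphic solution on $\{|t|<\delta-\kappa,\ |x_1|<\ell,\ |x'|_\infty<R/2\}$, and there
\[
|u|\le4A\exp\big(3\ell^2/\kappa+2\ell\norm V_\infty^{1/2}\big),\qquad A=\norm{u^0}_\infty+\ell\norm{u^1}_\infty+\ell^2\norm F_\infty .
\]
Any formal power series in $t$ with holomorphic coefficients that solves the same problem is the Taylor series of $u$.
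\end{lemma}

\begin{proof}
Let $\mathcal I$ be integration in $x_1$ from $0$, and let $D=\partial_t-\Delta'+V$. Set
\[
u=\sum_{j\ge0}(\mathcal I^2D)^j\big(u^0+x_1u^1-\mathcal I^2F\big).
\]
In the $j$-th term apply Cauchy's estimates $j$ times, each time giving up $\kappa/j$ in $t$ and $R/2j$ in $x'$. The term is then at most
\[
A\frac{\ell^{2j}}{(2j)!}\Big(\frac j\kappa+\frac{8dj^2}{R^2}+\norm V_\infty\Big)^j
\le A\Big(\frac{(3\ell^2/\kappa)^j}{j!}+2^{-j}+\frac{(3\ell^2\norm V_\infty)^j}{(2j)!}\Big),
\]
where we used $(2j)!\ge j^jj!$ and $(2j)!\ge(2j/e)^{2j}$. Summing gives existence and the bound. For uniqueness, the relations $\partial_1^2u_n=(n+1)u_{n+1}-\Delta'u_n+Vu_n-F_n$ determine every derivative $\partial_1^ju_n$ on $x_1=0$ from the data.
\end{proof}

\begin{lemma}[Entire Extension]\label{lem:entire}
A bounded holomorphic solution of $\partial_tp=Lp$ on $U_\delta$ extends holomorphically to $\{|t|<\delta/2\}\times\CC^d$. With $b=1+|\im x|$, it satisfies
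\begin{equation}\label{eq:growth}
\log|p(0,x)|\le Cb^2+C\sup_{|y-x|\le Cb}\big(b\,|V(y)|^{1/2}+|E(y)|\big).
\end{equation}
\end{lemma}

\begin{proof}
Let $\psi=e^{E/2}p$, so that $\partial_t\psi=\Delta\psi-V\psi$. Suppose $\psi$ has been extended to the tube $|\im x|<a$. Put $\ell=a/(300d^3)$ and $R=10d\ell$.

Take $z$ with $a/2\le|\im z|<a$. Choose a real orthonormal frame with $e_1=\im z/|\im z|$, and center the coordinates at $z-i\ell e_1/2$. On the slice $\{x_1=0,\ |x'|_\infty<R\}$, the squared distance to $\R^d$ is at most
\[
(a-\ell/2)^2+dR^2\le(a-\ell/4)^2 .
\]
So the Cauchy data of $\psi$ on the slice are controlled by values of $\psi$ in the tube within distance $Ca$ of $z$. Lemma~\ref{lem:side} extends $\psi$ to the ball of radius $\ell/2$ about $z$. If two such balls meet, they meet inside the convex tube, so the extensions agree.

The tube thus widens from $a$ to $a+\ell/2$. In exchange, the radius in $t$ decreases by a number $\kappa$ of our choice, and the local bound grows by the factor $20\exp(3\ell^2/\kappa+2\ell\sup|V|^{1/2})$.

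The successive widths $a_j$ grow geometrically, and $a_n\asymp b$ exceeds $|\im x|$ after $n=O(1+\log b)$ steps. Choose $\kappa_j=c\,\delta a_j/a_n$, with $c$ so small that $\sum_j\kappa_j\le\delta/2$. Then $\sum_j\ell_j^2/\kappa_j\le Cb^2$ and $\sum_j a_j\le Cb$, which gives \eqref{eq:growth}.
\end{proof}

\subsection{Complex Zeros Force Divergence}

\begin{lemma}[The Model Zero]\label{lem:model}
Let $d=1$, $E=0$ and $\rho_0=x^m$ with $m\ge1$. Then the formal solution of \eqref{eq:ph} has $h_n=\gamma_nx^{m-2-2n}$, where $|\gamma_n|^{1/n}\to\infty$.
\end{lemma}

\begin{proof}
The form of $h_n$ follows from scaling. Solving \eqref{eq:ph} term by term gives
\begin{equation}\label{eq:duhamel}
n!\,h_n=\frac12\sum_{j<n}j!\;\partial_x^{2(n-j)}\big(p_{xx}-p_x^2/p\big)_j .
\end{equation}
The heat polynomial $p=e^{t\partial_x^2}x^m$ equals the Hermite polynomial $\He_m(x)$ at $t=-\frac12$. Its zeros $y_1,\dots,y_m$ are simple, so for large $|x|$
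\[
\frac{\He_m'(x)^2}{\He_m(x)}=\text{polynomial}+\sum_{l\ge0}s_l\,x^{-l-1},\qquad s_l=\sum_{i=1}^m\He_m'(y_i)\,y_i^l .
\]
Write $l=2j+1-m$ from now on. By homogeneity, $(p_x^2/p)_j=(-2)^js_lx^{-l-1}$ when $l\ge0$. All other terms in \eqref{eq:duhamel} are polynomials, and they contribute nothing once $2n\ge m$. For such $n$,
\begin{equation}\label{eq:gamma}
\gamma_n=-\frac{(2n+1-m)!}{2\,n!}\sum_{j<n,\ l\ge0}\frac{(-2)^jj!}{l!}\,s_l .
\end{equation}
As $n\to\infty$ the sum converges to $\sum_i\He_m'(y_i)\Phi(y_i)$, where $\Phi$ is the entire function
\[
\Phi(y)=\sum_{j:\ l\ge0}\frac{(-2)^jj!}{l!}\,y^l .
\]
Consecutive coefficients of $\Phi$ have ratio $-(l+m+1)/((l+1)(l+2))$, and the first exponent is $0$ or $1$. Hence
\[
\Phi''+y\Phi'+(m+1)\Phi=0 .
\]
The function $G=\He_me^{-y^2/2}$ solves the same equation and has the opposite parity. So the Wronskian is $G'\Phi-G\Phi'=We^{-y^2/2}$ with $W\neq0$. At each zero $y_i$ this reads $\He_m'(y_i)\Phi(y_i)=W$. The sum in \eqref{eq:gamma} therefore tends to $mW\ne0$, while the prefactor grows faster than any exponential.
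\end{proof}

\begin{prop}[No Complex Zeros]\label{prop:zeros}
If $\Sigma(\rho_0)$ is not polar, then $\rho_0$ extends to an entire function without zeros.
\end{prop}

\begin{proof}
By Proposition~\ref{prop:conv} and Lemma~\ref{lem:entire}, $p$ is holomorphic on a disc times $\CC^d$. The coefficient $B(p)_n$ is an entire function divided by $\rho_0^{n+3}$. By induction, $\rho_0^{2n+1}h_n$ is entire.

Let $\Omega$ be the open set of points that have a neighborhood on which $\rho_0\neq0$ and $|h_n|\le C^{n+1}$ for some $C$ and all $n$. By Proposition~\ref{prop:conv}, $\Omega\supset\R^d$. We assume that $\Omega\ne\CC^d$ and derive a contradiction.

\textbf{Step 1: A non-characteristic boundary point.} The proper function
\[
\varphi(x)=|\im x|+\tfrac12\big(1+|\re x|^2\big)^{1/2}
\]
attains its minimum over $\CC^d\setminus\Omega$ at some $z\notin\R^d$. Its differential at $z$ is $v\mapsto\re(\xi\cdot v)$, where $|\re\xi|<\frac12$ and $|\im\xi|=1$. Hence $\xi\cdot\xi\neq0$. We can therefore choose complex orthonormal coordinates centered at $z$ in which $\xi\cdot v=\lambda v_1$, with $\lambda\ne0$. By minimality,
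\begin{equation}\label{eq:half}
rK\subset\Omega\quad\text{for every compact }K\subset\{\re\lambda x_1<0\}\text{ and all small }r>0 .
\end{equation}

\textbf{Step 2: The leading part of $\rho_0$.} Let $q$ be the lowest nonzero homogeneous part of $\rho_0$ at $z$, of degree $m\ge0$. Then $r^{-m}\rho_0(rx)\to q(x)$ locally uniformly as $r\to0$. By \eqref{eq:half} and Hurwitz's theorem, $q$ has no zeros in the half-space. By homogeneity it has none with $x_1\ne0$. The polynomial $q(1,x')$ is thus constant, and $q=cx_1^m$ with $c\neq0$.

\textbf{Step 3: Going around the zero set.} By Step 2, for small $r$ the function $\rho_0$ has no zeros on
\[
\{r/2\le|x_1|\le3r/2,\ |x'|_\infty\le70dr\}.
\]
So $B(p)$ is holomorphic near this set for small $|t|$. By \eqref{eq:half} we may also assume that $\Omega$ contains a slice $\{x_1=a,\ |x'|_\infty\le70dr\}$ with $|a|=r$.

Apply Lemma~\ref{lem:side} to $e^{E/2}h$, with $\ell=r/2$, centered at the points of this slice with $|x'|_\infty\le65dr$. It shows that
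\[
\{|x_1-a|<r/2,\ |x'|_\infty\le65dr\}\subset\Omega .
\]
The disc $|x_1-a|<r/2$ contains $ae^{2\pi i/13}$, so we can repeat the argument from there. After $13$ steps, $\Omega$ contains the compact set $\{|x_1|=r,\ |x'|_\infty\le r\}$. The maximum principle in $x_1$ now gives
\begin{equation}\label{eq:polydisc}
|\rho_0^{2n+1}h_n|\le C^{n+1}\qquad\text{on }\{|x|_\infty\le r\}.
\end{equation}
If $m=0$, this means $z\in\Omega$, which is false. So $m\ge1$.

\textbf{Step 4: Blow-up.} The series $c^{-1}\eps^{-m}p(\eps^2t,\eps x)$ and $c^{-1}\eps^{2-m}h(\eps^2t,\eps x)$ solve \eqref{eq:ph} with potential $E(\eps x)$ and initial datum $c^{-1}\eps^{-m}\rho_0(\eps x)$. As $\eps\to0$, the potential tends to a constant and the datum tends to $x_1^m$. By induction on $n$, the coefficients converge locally uniformly on $\{x_1\ne0\}$ to those of Lemma~\ref{lem:model}. Therefore
\[
(\rho_0^{2n+1}h_n)(\eps e_1)=\big(c^{2n+2}\gamma_n+o(1)\big)\,\eps^{(m-1)(2n+2)} .
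\]
So $c^{2n+2}\gamma_n$ is the Taylor coefficient of order $(m-1)(2n+2)$ of the left side. By \eqref{eq:polydisc} and Cauchy's estimate, $|\gamma_n|$ grows at most exponentially. This contradicts Lemma~\ref{lem:model}.
\end{proof}

\subsection{From Polynomial Log-Densities to Equilibrium}

The last tool says that, along a suitable ray, one Taylor coefficient of a convergent solution dominates all the others.

\begin{lemma}[Asymptotics Along a Ray]\label{lem:ray}
Let $\Psi(t,\tau,x')$ be smooth for large $\tau$, holomorphic on $|t|<\delta$, $|\im x'|<3$, and periodic in $x'$ with respect to a lattice in $\R^{d-1}$. Suppose $\Psi_0$ has no zeros and, for some $\eps\in(0,1)$,
\begin{equation}\label{eq:ray}
\Psi_{\tau\tau}+(e^{2\tau}-\Delta')\Psi
=e^{-\eps\tau}\big(\alpha_1e^\tau\Psi+\alpha_2e^\tau\Psi_t+\alpha_3\Psi_\tau+\alpha_4\cdot\nabla'\Psi_\tau+\alpha_5\Delta'\Psi\big),
\end{equation}
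where the $\alpha_i(\tau,x')$ are periodic, holomorphic on $|\im x'|<3$ and uniformly bounded. Then there are an index $n$, a sequence $\tau_j\to\infty$ and a nonempty open set of real $x'$ on which, for every $l$, the ratio $\Psi_l/\Psi_n$ stays bounded along $(\tau_j,x')$.
\end{lemma}

\begin{proof}
Call the right side of \eqref{eq:ray} $F$. Let $\hat\Psi_n(\tau,\xi)$ be the Fourier coefficients of $\Psi_n$ in $x'$, and let dots denote $\partial_\tau$. Put $\omega=(e^{2\tau}+|\xi|^2)^{1/2}$ and $\theta=\omega^{-1/2}$, so that $|\dot\theta|+|\ddot\theta|\le C\theta$. Define
\[
Y_n^\pm=\theta\,\partial_\tau\hat\Psi_n-\dot\theta\,\hat\Psi_n\pm i\,\hat\Psi_n/\theta,\qquad |Y_n|=|Y_n^+|+|Y_n^-| .
\]
Then $\omega^{1/2}|\hat\Psi_n|+\omega^{-1/2}|\partial_\tau\hat\Psi_n|\le C|Y_n|$, and differentiation gives
\begin{equation}\label{eq:Y}
\dot Y_n^\pm=\pm i\omega Y_n^\pm+\theta\hat F_n-\ddot\theta\,\hat\Psi_n .
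\end{equation}
For $0\le\sigma\le2$ consider the finite norms
\[
\norm Y_\sigma=\sum_{n,\xi}|Y_n(\xi)|\,(\delta e^{-3})^n\,e^{\sigma(1+n+|\xi|)} .
\]
Let $G$ be any of $e^\tau\Psi$, $e^\tau\Psi_t$, $\Psi_\tau$, $\nabla'\Psi_\tau$, $\Delta'\Psi$. Since $e^\tau\le\omega$ and $|\xi|\le\omega$,
\[
\theta\,|\hat G_n|\le C(1+n+|\xi|)\,(|Y_n|+|Y_{n+1}|).
\]
Multiplication by $\alpha_i$ costs only a constant factor in the weighted sum, because $|\hat\alpha_i(\xi)|\le Ce^{-3|\xi|}$ and $\theta(\xi)\le\theta(\zeta)(1+|\xi-\zeta|)$. Also $|\ddot\theta\,\hat\Psi_n|\le Ce^{-\tau}|Y_n|$. So the last two terms of \eqref{eq:Y} have norm at most $Ce^{-\eps\tau}\partial_\sigma\norm Y_\sigma$. The first term does not change moduli, and therefore
\[
\big|\partial_\tau\norm Y_\sigma\big|\le Ce^{-\eps\tau}\,\partial_\sigma\norm Y_\sigma .
\]
Thus $\norm Y_\sigma$ is nonincreasing along the curves $\dot\sigma=-Ce^{-\eps\tau}$ and nondecreasing along the curves $\dot\sigma=Ce^{-\eps\tau}$. Choose $\tau_*$ with $\int_{\tau_*}^\infty Ce^{-\eps\tau}d\tau\le\frac12$. For all $\tau\ge\tau_*$ we obtain
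\begin{equation}\label{eq:twosided}
\norm{Y(\tau)}_{3/2}\le\norm{Y(\tau_*)}_2,\qquad \norm{Y(\tau)}_{1/2}\ge\norm{Y(\tau_*)}_0>0 .
\end{equation}

The first bound has three consequences. Each $e^{\tau/2}\Psi_l$ is bounded on $|\im x'|\le1$. The tails of the sum $\norm{Y(\tau)}_{1/2}$ are small uniformly in $\tau$. Finally, by \eqref{eq:Y}, each $e^{\mp i\int\omega\,d\tau}Y_n^\pm(\xi)$ has a limit $A_n^\pm(\xi)$. By the second bound, these limits are not all zero. For a pair $(n,\xi)$ with a nonzero limit,
\[
2i\,\omega^{1/2}\hat\Psi_n=A_n^+e^{i\int\omega\,d\tau}-A_n^-e^{-i\int\omega\,d\tau}+o(1)
\]
does not tend to zero. By Montel's theorem, $e^{\tau_j/2}\Psi_n(\tau_j,\cdot)$ converges to a nonzero holomorphic function along some sequence $\tau_j\to\infty$. Take a real open set on which this limit is bounded away from zero.
\end{proof}

\begin{prop}[Removing the Frequencies of the Potential]\label{prop:trig}
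Let $E$ and $g$ be real trigonometric polynomials. Suppose that
\begin{equation}\label{eq:f}
\partial_tf=\Delta f-\nabla E\cdot\nabla f,\qquad f(0)=e^g
\end{equation}
has a periodic solution that is holomorphic on $\{|t|<\delta\}\times\CC^d$. Then $g$ is constant.
\end{prop}

\begin{proof}
We use induction on the number of nonzero frequencies of $E$. If there are none, Lemma~\ref{lem:entire} gives $\re g\le C(1+|x|)^2$. By (F2), $g$ is a periodic polynomial, hence constant.

Otherwise pick a frequency of $E$ of maximal length. After a rotation and a parabolic rescaling, it is $e_1$. Since this direction was rational, all functions are periodic in $x_1$ and, separately, with respect to a lattice in $x'$. Every other frequency of $E$ has first component at most $1-\eps$, for some $\eps\in(0,1)$. By \eqref{eq:f}, $f_n=P_ne^g$ with real trigonometric polynomials $P_n$. Let $\deg P$ denote the largest first component of a frequency of $P$.

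\textbf{Step 1: The degrees are bounded.} Let $\im x_1\to-\infty$, with $\re x_1$ bounded and $|\im x'|<4$. Then $u=E-ix_1$ satisfies $u=ce^{ix_1}(1+O(|u|^{-\eps}))$ with $c\ne0$. Moreover
\[
V-\tfrac14\nabla u\cdot\nabla u=\tfrac12(i\partial_1E-\Delta E)+\tfrac14=O(|u|^{1-\eps}),
\]
because the frequency $e_1$ cancels. Put $y=\log u=ix_1+\log c+O(|u|^{-\eps})$. For large $|u|$, the pair $(y,x')$ is a holomorphic coordinate system, periodic in $x'$, in which
\[
\Delta=(\nabla y\cdot\nabla y)\,\partial_y^2+2\nabla'y\cdot\nabla'\partial_y+(\Delta y)\,\partial_y+\Delta' .
\]
By Cauchy's estimates, $\nabla y\cdot\nabla y+1$, $\nabla'y$ and $\Delta y$ are $O(|u|^{-\eps})$ for $|\im x'|<3$. Also $\nabla u\cdot\nabla u=e^{2y}\,\nabla y\cdot\nabla y$.

The function $\Psi=e^{-E/2}f$ solves $\Psi_t=\Delta\Psi-V\Psi$. Divide this equation by $\nabla y\cdot\nabla y$ and restrict it to the ray $y=\tau+\log(2i)$, on which $\frac14e^{2y}=-e^{2\tau}$. The result has the form \eqref{eq:ray}.

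Now $\Psi_l/\Psi_n=P_l/P_n$. Along the ray, a nonzero $P_l$ equals $e^{ix_1\deg P_l}(r_l(x')+o(1))$, where $r_l$ is a nonzero trigonometric polynomial. Apply Lemma~\ref{lem:ray} at a point where $r_lr_n\neq0$. It gives $\deg P_l\le\deg P_n$ for every $l$. As the $P_l$ are real, all $x_1$-frequencies of $e^{-g}f(t)$ lie in a fixed bounded interval.

\textbf{Step 2: The solution does not depend on $x_1$.} For real $t\ge0$, $f$ continues as the usual solution of \eqref{eq:f} on the torus. This solution is analytic in $t>0$ and tends to a positive constant as $t\to\infty$. The bound on the frequencies persists for all $t$, so it holds for $e^{-g}$. For real $x'$, the function $x_1\mapsto e^{-g(x_1,x')}$ is thus a positive trigonometric polynomial without complex zeros. Such a function is constant.

It follows that $f$ itself has bounded $x_1$-frequencies. Let $j\ge0$ be the largest one, with coefficient $f^{(j)}(t,x')\not\equiv0$. The coefficient of $e^{i(j+1)x_1}$ in \eqref{eq:f} gives $cjf^{(j)}=0$. Hence $j=0$, and since $f$ is real it is independent of $x_1$.

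Averaging \eqref{eq:f} over $x_1$ shows that $f$ solves the same equation with $E$ replaced by its average. That potential has fewer nonzero frequencies, so $g$ is constant by induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose $\Sigma(\rho_0)$ is not polar. By Proposition~\ref{prop:zeros}, $\log\rho_0$ is entire and periodic. By \eqref{eq:growth} its real part is at most $Ce^{C|x|}$, so by (F2) it is a trigonometric polynomial. Proposition~\ref{prop:trig} applies to $f=e^Ep$ and $g=\log\rho_0+E$. It gives $\rho_0=\pi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:euclid}]
Let $q=\deg E$ and suppose $\Sigma(\rho_0)$ is not polar. By Proposition~\ref{prop:zeros}, \eqref{eq:growth} and (F2), $\log\rho_0$ is a polynomial of degree at most $\max(2,q)$.

(a) Here $\log\rho_0$ is quadratic and $\rho_0$ is integrable, so $\rho_0$ is Gaussian. Conversely, in terms of $w=\log\rho$, equation \eqref{eq:flow} reads
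\[
\partial_tw=(\Delta+\nabla w\cdot\nabla)\Big(w+E+\eta\big(\tfrac12\Delta w+\tfrac14\nabla w\cdot\nabla w-V\big)\Big).
\]
For $q\le2$ this is a polynomial ODE on the space of quadratic polynomials. It has a holomorphic solution for small complex $t$, along which $\re\nabla^2w$ stays negative definite. So $e^w$ is an analytic solution for every $\eta$.

(b) For large $|x|$ in the right half-plane, put $u=E-(q-1)\log x$ and $y=\log u$. Then $y'\sim q/x$ and $V=\frac14(u')^2+O(|x|^{q-3})$. The Liouville transform $\Psi=(y')^{1/2}e^{E/2}p$ satisfies
\[
\Psi_{yy}-\tfrac14e^{2y}\Psi=O(|x|^2)\,\Psi_t+O(|x|^{q-1})\,\Psi .
\]
On the ray $y=\tau+\log(2i)$ we have $|x|\asymp e^{\tau/q}$. Since $q\ge3$, this equation has the form \eqref{eq:ray} with $\eps=1/q$. By Lemma~\ref{lem:ray}, the polynomials $L^n\rho_0/\rho_0$ have bounded degrees.

The functions $L^n\rho_0$ therefore span a finite-dimensional $L$-invariant space of Schwartz functions. On this space $L$ is not onto, because $\int L\rho=0$ and $\int\rho_0=1$. So $L(P\rho_0)=0$ for some polynomial $P\neq0$. The flux $(P\rho_0)'+E'P\rho_0$ is constant and decays, so it vanishes, and $P\rho_0$ is a multiple of $e^{-E}$. Then $P$ has no complex zeros. Hence $P$ is constant and $\rho_0=\pi$.
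\end{proof}

\section{The JKO-Flow Shadows the JKO Scheme}\label{sec:shadow}

\begin{proof}[Proof of Theorem~\ref{thm:shadow}]
We may assume $N\ge3$.

\textbf{Step 1: An approximate solution.} Let $\bar\rho=\sum_{j=0}^{N+2}\eta^j\rho^{(j)}$, where $\rho^{(0)}$ is the Fokker--Planck flow from $\rho_0$. For $j\ge1$, let $\rho^{(j)}(0)=0$, and let $(\partial_t-L)\rho^{(j)}$ be the coefficient of $\eta^{j-1}$ in $B(\bar\rho)$. These are forward parabolic problems, which we solve in turn. For small $\eta$, the function $\bar\rho$ is positive, has unit mass, and is smooth on $[0,T]\times\T^d$ uniformly in $\eta$. Its residual
\[
r=\partial_t\bar\rho-L\bar\rho-\eta B(\bar\rho)
\]
is $O(\eta^{N+3})$ together with all its derivatives.

\textbf{Step 2: Comparison with the scheme.} For $t\in[\eta,T]$ put $\nu=\bar\rho(t)$, $g=\log\nu+E$ and $\tilde\nu=(\mathrm{id}+\eta\nabla g)_\#\nu$. Taylor expansion gives, uniformly,
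\begin{align*}
\tilde\nu&=\nu-\eta L\nu+\tfrac{\eta^2}2\nabla^2:(\nu\nabla g\otimes\nabla g)+O(\eta^3),\\
\bar\rho(t-\eta)&=\nu-\eta L\nu+\tfrac{\eta^2}2\big(L^2\nu-2B(\nu)\big)+O(\eta^3).
\end{align*}
The right sides agree to this order, by the linear identity
\[
L^2\nu-\nabla^2:\big(2\nabla\nu\otimes\nabla E+\nu\nabla E\otimes\nabla E\big)=\Delta^2\nu-2\dv(\nu\nabla V).
\]
To verify it, note that both sides have the adjoint $\varphi\mapsto\Delta^2\varphi+2\nabla V\cdot\nabla\varphi$.

Take $t=(k+1)\eta$. The pair $(\nu,\tilde\nu)$ satisfies the same Monge--Amp\`ere equation as the pair $(\rho^{\jko}_{k+1},\rho^{\jko}_k)$ in (F3). At a maximum or minimum of $\log(\rho^{\jko}_{k+1}/\nu)$, the two functions $g$ have equal gradients and ordered Hessians. Dividing the two equations at these points gives
\[
\norm{\log\big(\rho^{\jko}_{k+1}/\nu\big)}_\infty\le\norm{\log\big(\rho^{\jko}_k/\tilde\nu\big)}_\infty
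\le\norm{\log\big(\rho^{\jko}_k/\bar\rho(k\eta)\big)}_\infty+C\eta^3 .
\]
Summing over $k$, we find
\begin{equation}\label{eq:sup}
\max_{k\eta\le T}\norm{\rho^{\jko}_k-\bar\rho(k\eta)}_\infty\le C\eta^2 .
\end{equation}

\textbf{Step 3: A change of unknown.} The leading part of \eqref{eq:flow} is $\Delta Q$, where $Q=1+\frac\eta2\Delta$. Its symbol vanishes on the sphere $|\xi|^2=2/\eta$, where the odd-order terms of the linearization have size $\eta^{-1/2}$. We choose the unknown so that these terms vanish on the same sphere.

Seek a solution in the form $\rho=\bar\rho+\gamma u$, with $\gamma=\bar\rho\,e^{E/2}$. Up to terms of order at most two, $B'(\bar\rho)v=\frac12\Delta^2v-\nabla\log\bar\rho\cdot\nabla\Delta v$. Put $b=2\nabla(\log\bar\rho+E)$. The first-order part of $\gamma^{-1}L\gamma$ is $b\cdot\nabla$, and the third-order part of $\gamma^{-1}B'(\bar\rho)\gamma$ is $\frac12b\cdot\nabla\Delta$. So \eqref{eq:flow} becomes
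\begin{equation}\label{eq:u}
\partial_tu-\Delta Qu=\mathcal Pu+\mathcal R(u)-r/\gamma,\qquad \mathcal P=b\cdot\nabla Q+c+\eta D_2 .
\end{equation}
Here $c$ is a function and $D_2$ is a second-order operator, and all coefficients are smooth uniformly in $\eta$. The remainder is $\mathcal R(u)=\eta\gamma^{-1}\big(B(\bar\rho+\gamma u)-B(\bar\rho)-B'(\bar\rho)\gamma u\big)$.

\textbf{Step 4: A right inverse.} For $K\ge1$ to be chosen, let $\phi(t)=K(t+t^2/2)$ and
\[
\norm u_m=\sum_{\xi\in\Z^d}(1+|\xi|)^m\sup_{0\le t\le T}e^{-\phi(t)}|\hat u(t,\xi)| .
\]
Let $q_\xi=1-\eta|\xi|^2/2$ and $\mu_\xi=-|\xi|^2q_\xi$ be the symbols of $Q$ and $\Delta Q$. Let $t_\xi$ minimize the convex function $\phi_\xi(t)=\phi(t)-\mu_\xi t$ on $[0,T]$. We define a right inverse of $\partial_t-\Delta Q$ by starting each mode at its own time:
\[
\widehat{Gf}(t,\xi)=\int_{t_\xi}^te^{\mu_\xi(t-s)}\hat f(s,\xi)\,ds .
\]
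Let $d_\xi$ be the distance from $\mu_\xi$ to $[K,K(1+T)]$. For $s$ between $t_\xi$ and $t$,
\[
\phi_\xi(t)-\phi_\xi(s)\ge d_\xi|t-s|+\tfrac K2(t-s)^2 .
\]
So on the mode $\xi$, the operator $G$ has weighted norm at most $g_\xi=\min(1/d_\xi,\,2/\sqrt K)$. In particular $(1+|\mu_\xi|)g_\xi\le C_K$.

Put $\beta_\xi=1+|\xi||q_\xi|$. Since $\eta|\xi|^2\le2\beta_\xi$, we have $\norm{\mathcal PGf}_m\le C\sup_\xi(\beta_\xi g_\xi)\norm f_m$, with $C$ independent of $K$ and $\eta$. There are two cases.
\begin{itemize}
\item If $\mu_\xi\le0$, then $0\le q_\xi\le1$. So $\beta_\xi\le1+|\mu_\xi|^{1/2}$ and $d_\xi=K+|\mu_\xi|$, which gives $\beta_\xi g_\xi\le2/\sqrt K$.
\item If $\mu_\xi>0$, then $|\xi|>\eta^{-1/2}$. So $\beta_\xi\le1+\sqrt\eta\,\mu_\xi$, which gives $\beta_\xi g_\xi\le2/\sqrt K+C_K\sqrt\eta$.
\end{itemize}
Fix $K$ large and then take $\eta$ small. Using also $(1+|\xi|)^4\le C\eta^{-2}(1+|\mu_\xi|)$, we obtain
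\begin{equation}\label{eq:G}
\norm{\mathcal PGf}_m\le\tfrac14\norm f_m,\qquad\norm{Gf}_{m+4}\le C\eta^{-2}\norm f_m .
\end{equation}

\textbf{Step 5: The exact solution.} With $K$ fixed, each $\norm\cdot_m$ is an algebra norm up to a constant. Expanding $1/(\bar\rho+\gamma u)$ in a geometric series gives, for $u$ and $v$ small in $\norm\cdot_{m+3}$,
\[
\norm{\mathcal R(u)-\mathcal R(v)}_m\le C\big(\norm u_{m+3}+\norm v_{m+3}\big)\norm{u-v}_{m+3} .
\]
By \eqref{eq:G}, the map $f\mapsto\mathcal PGf+\mathcal R(Gf)-r/\gamma$ has Lipschitz constant at most $\frac14+C\eta^{N-2}$ on the ball $\norm f_m\le\eta^{N+2}$. It sends $0$ to a point of norm $O(\eta^{N+3})$. For small $\eta$ it therefore has a fixed point $f$ in this ball.

Then $u=Gf$ solves \eqref{eq:u} and $\norm u_{m+4}\le C\eta^N$. So $\bar\rho+\gamma u$ is a positive classical solution of \eqref{eq:flow} on $[0,T]$. Its mass is constant and equals $1+O(\eta^N)$. Equation \eqref{eq:flow} is homogeneous of degree one, so dividing by the mass gives a solution $\rho^\eta$ of unit mass with
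\[
\sup_{t\le T}\norm{\rho^\eta_t-\bar\rho(t)}_{C^m}\le C\eta^N .
\]
At $t=0$ this is the first claim. Together with \eqref{eq:sup} it gives $\|\rho^\eta_{k\eta}-\rho^{\jko}_k\|_\infty\le C\eta^2$. For densities on $\T^d$ that are bounded below, the Benamou--Brenier formula along the linear interpolation bounds $W_2$ by a multiple of the $L^2$ distance. This proves the second claim.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AN} S. Agmon and L. Nirenberg. Lower bounds and uniqueness theorems for solutions of differential equations in a Hilbert space. \emph{Comm. Pure Appl. Math.} 20, 1967.

\bibitem{AGS} L. Ambrosio, N. Gigli and G. Savar\'e. \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}. Birkh\"auser, 2nd edition, 2008.

\bibitem{Ang} S. Angenent. Nonlinear analytic semiflows. \emph{Proc. Roy. Soc. Edinburgh Sect. A} 115, 1990.

\bibitem{BD} D. Barrett and B. Dherin. Implicit gradient regularization. \emph{ICLR}, 2021. arXiv:2009.11162.

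\bibitem{BLS} P. Bleher, J. Lebowitz and E. Speer. Existence and positivity of solutions of a fourth-order nonlinear PDE describing interface fluctuations. \emph{Comm. Pure Appl. Math.} 47, 1994.

\bibitem{Bobylev} A. V. Bobylev. The Chapman--Enskog and Grad methods for solving the Boltzmann equation. \emph{Soviet Phys. Dokl.} 27, 1982.

\bibitem{CS} M. Cattaneo and B. Shigida. Modified loss of momentum gradient descent: fine-grained analysis. arXiv:2509.08483, 2025.

\bibitem{Cordero} D. Cordero-Erausquin. Sur le transport de mesures p\'eriodiques. \emph{C. R. Acad. Sci. Paris S\'er. I} 329, 1999.

\bibitem{Cramer} H. Cram\'er. \"Uber eine Eigenschaft der normalen Verteilungsfunktion. \emph{Math. Z.} 41, 1936.

\bibitem{GST} U. Gianazza, G. Savar\'e and G. Toscani. The Wasserstein gradient flow of the Fisher information and the quantum drift-diffusion equation. \emph{Arch. Ration. Mech. Anal.} 194, 2009.

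\bibitem{HH} P. Halmos and B. Hanin. Implicit bias of the JKO scheme. arXiv:2511.14827, 2025.

\bibitem{JKT} M. Jacobs, I. Kim and J. Tong. The $L^1$-contraction principle in optimal transport. \emph{Ann. Sc. Norm. Super. Pisa Cl. Sci.}, 2022.

\bibitem{JKO} R. Jordan, D. Kinderlehrer and F. Otto. The variational formulation of the Fokker--Planck equation. \emph{SIAM J. Math. Anal.} 29, 1998.

\bibitem{Kow} S. Kowalevski. Zur Theorie der partiellen Differentialgleichungen. \emph{J. Reine Angew. Math.} 80, 1875.

\bibitem{Lee} P. W. Y. Lee. On the Jordan--Kinderlehrer--Otto scheme. \emph{J. Math. Anal. Appl.} 429, 2015.

\bibitem{Lelong} P. Lelong. On a problem of M. A. Zorn. \emph{Proc. Amer. Math. Soc.} 2, 1951.

\bibitem{Olver} F. W. J. Olver. \emph{Asymptotics and Special Functions}. Academic Press, 1974.

\bibitem{Ransford} T. Ransford. \emph{Potential Theory in the Complex Plane}. Cambridge University Press, 1995.

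\bibitem{Rosca} M. Rosca, Y. Wu, C. Qin and B. Dherin. On a continuous time model of gradient descent dynamics and instability in deep learning. arXiv:2302.01952, 2023.

\bibitem{San} F. Santambrogio. \emph{Optimal Transport for Applied Mathematicians}. Birkh\"auser, 2015.

\bibitem{Zerner} M. Zerner. Domaines d'holomorphie des fonctions v\'erifiant une \'equation aux d\'eriv\'ees partielles. \emph{C. R. Acad. Sci. Paris S\'er. A} 272, 1971.

\end{thebibliography}

\end{document}
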